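\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb}
\usepackage{enumerate}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\pf}{\noindent\textbf{Proof: }}
\newcommand{\e}{\hfill$\blacksquare$\medskip}
\allowdisplaybreaks
\numberwithin{equation}{section}
\title{The Worst Case of the Entropic Central Limit Theorem\\
for Independent Sums under a Poincar\'e Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
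\begin{document}
\maketitle

\noindent\textbf{Abstract}
Let $S_n$ be the normalized sum of $n\ge2$ independent isotropic random vectors in $\R^d$ whose restricted Poincar\'e constants are at most $R$, where $R\ge1$. Suppose that one summand has relative entropy at most $D_0$ from the standard Gaussian. We show that the largest possible relative entropy of $S_n$ is
$$\Big(\frac{R}{1+R}\Big)^{n-1}\Big(D_0+\frac d2\ln n\Big)+O\Big(\frac{dR}{n+R}\Big),$$
and that it is at least a constant times $dR/(n+R)$, all constants being absolute. For $D_0\ge1$ we also find the order of the worst case for identically distributed summands. All the lower bounds come from one law, a truncated Gaussian with an atom at its endpoint.

\section{Introduction}

\begin{definition}
For a random vector $X$ in $\R^d$ with density $f$ and finite second moment, let $h(X):=-\int f\ln f$. If $X$ is centered with covariance $\sigma^2I$, its relative entropy is
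$$D(X):=\KL\big(X\,\|\,\mathcal N(0,\sigma^2I)\big)=\frac d2\ln(2\pi e\sigma^2)-h(X),$$
and $D(X):=\infty$ when there is no density. We call $X$ isotropic if $\sigma=1$.
\end{definition}

\begin{definition}
If $f$ is smooth and positive, the score of $X$ is $\rho_X:=\nabla\ln f$, and its Fisher information is $J(X):=\E|\rho_X(X)|^2$.
\end{definition}

Let $X_1,X_2,\dots$ be independent and isotropic, and put $S_n:=(X_1+\dots+X_n)/\sqrt n$. In the i.i.d.\ case the Entropy Power Inequality gives
\begin{equation}\label{EPI}
D(S_n)\le D(X_1).
\end{equation}
Barron (1986) \cite{Barron} proved on the line that $D(S_n)\to0$ if $D(X_1)<\infty$. Ball, Barthe and Naor (2003) \cite{BBN} bounded the entropy jump $D(X_1)-D(S_2)$ from below by means of the Poincar\'e constant $R_{X_1}$. The rate $1/n$ was then obtained by Artstein, Ball, Barthe and Naor (2004) \cite{ABBN} and by Johnson and Barron (2004) \cite{JB}, the latter in the form
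\begin{equation}\label{JBM}
D(S_n)\le\frac{2R_{X_1}}{2R_{X_1}+n-1}\,D(X_1).
\end{equation}
After work of Deng, Wang and Xu (2026) \cite{DWX}, Maitre (2026) \cite[Theorem 1]{Maitre} proved \eqref{JBM} for i.i.d.\ isotropic vectors in every dimension. Courtade, Fathi and Pananjady (2019) \cite{CFP} had obtained the rate $(\ln n)/n$ in $\R^d$ when the Fisher information is also finite. For independent real summands, Bobkov, Chistyakov and G\"otze (2014) \cite{BCG} obtained the rate $1/n$ from bounded fourth moments, with a constant that is exponential in $\sup_iD(X_i)$.

Our question comes from Yao and Yuan (2024) \cite{YY}. They consider independent real summands whose restricted Poincar\'e constants (Definition \ref{Poincare}) satisfy $R^*_{X_i}\le R$. They impose a stable entropy condition: for every $k$, the sum of the first $2^k$ summands has the same entropy as the sum of the next $2^k$. For unit variances their estimate is
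\begin{equation}\label{YYrate}
D(S_n)\le\Big(\frac{2R}{1+2R}\Big)^{\log_2n}D(X_1),\qquad n=2,4,8,\dots.
\end{equation}
The summands may have different laws, yet only the entropy of the first one appears. What is the best bound that can be given in terms of $n$, $R$ and $D(X_1)$?

We answer this for $R\ge1$, in every dimension. With no stable entropy condition, and for every $R>0$ and $n\ge2$, independent isotropic summands with $R^*_{X_i}\le R$ satisfy
\begin{equation}\label{main}
D(S_n)\le\Big(\frac R{1+R}\Big)^{n-1}\Big(D(X_1)+\frac d2\ln n\Big)+d\min\Big\{1,\frac{1+R}{n-1}\Big\}.
\end{equation}
For $R\ge1$ we construct examples which show that this cannot be improved further, apart from absolute constants in the last term (Theorem \ref{worst}). The first term is attained up to an error of the order of the second, and the order of the second is attained too. Thus the initial entropy is forgotten exponentially fast, at the exact rate $R/(1+R)$ per summand, and it does not enter the term of order $1/n$.

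For i.i.d.\ summands with $D(X_1)\le D_0$, where $D_0,R\ge1$, the worst case has order
$$\Big(\frac R{1+R}\Big)^{n-1}D_0+\min\{D_0,d\}\,\frac R{n+R}$$
(Theorem \ref{worstiid}). So \eqref{JBM} has the optimal order in all its parameters when $1\le D_0\le d$, and it does not when $D_0/d$ and $n/R$ are both large. Both theorems also hold under the ordinary Poincar\'e condition $R_{X_i}\le1+R$. We do not determine the best absolute constants, the worst case for $R<1$, or the i.i.d.\ worst case for $D_0<1$.

The upper bound uses the Stein kernels of \cite{CFP}. The idea of pairing the kernel of one summand with the score of another is due to Nourdin, Peccati and Swan \cite{NPS}. Ledoux, Nourdin and Peccati \cite{LNP} integrated estimates of this kind along a semigroup, and the symmetry of a Hessian removes the dimension as it does in \cite{Maitre}. We iterate such an estimate over all the summands before integrating, which keeps the exact exponential rate and avoids a factor $\ln n$ in the last term. Mixtures of a narrow and a rare wide Gaussian were used in \cite{CFP2} as near-extremizers of the Entropy Power Inequality. Our example is a variant of these, designed so that its atom has mass exactly $R/(1+R)$.

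Throughout, $G$ is a standard Gaussian independent of everything else, $c$ and $C$ are positive absolute constants, and
$$q:=\frac R{1+R},\qquad p:=\frac1{1+R}.$$

\section{Fisher Information under Convolution and an Extremal Law}

\begin{definition}\label{Poincare}
Call $g:\R^d\to\R$ a test function if it is $C^1$ with bounded gradient. The Poincar\'e constant $R_X$ is the least number such that
$$\V g(X)\le R_X\,\E|\nabla g(X)|^2$$
for all test functions. The restricted Poincar\'e constant $R_X^*$ is defined in the same way, using only test functions with $\E\nabla g(X)=0$.
\end{definition}

Equivalently, $R^*_X$ is the least number such that every test function satisfies
\begin{equation}\label{restricted}
\V\big(g(X)-\langle b,X\rangle\big)\le R_X^*\,\E|\nabla g(X)-b|^2,\qquad b=\E\nabla g(X).
\end{equation}
The papers \cite{JB,YY} allow all absolutely continuous $g$, so their constants are at least as large as ours. For smooth positive densities, such as those in our lower bounds, the definitions agree, because $C_c^\infty$ is then dense in the weighted Sobolev space.

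If $X$ has covariance $\sigma^2I$, then \eqref{restricted} gives $\sqrt{\V g(X)}\le\sigma|b|+(R_X^*\E|\nabla g(X)-b|^2)^{1/2}$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{compare}
R_X\le\sigma^2+R_X^*.
\end{equation}

The estimate \eqref{YYrate} rests on the following inequality, which we quote for unit variances.

\begin{proposition}[{\cite[Proposition 2.2]{YY}}]\label{YYprop}
Let $X_1,X_2$ be independent real random variables of variance $1$, with absolutely continuous densities and $R^*_{X_1},R^*_{X_2}\le R$. Then
$$J(S_2)-1\le\frac{2R}{1+2R}\Big(\frac{J(X_1)+J(X_2)}2-1\Big).$$
\end{proposition}

We need an inequality in which the second summand may be singular.

\begin{proposition}\label{step}
Let $U=X+\sqrt t\,G$, where $t>0$ and $X$ has a finite second moment. Let $X'$ be independent of $U$ and centered, with covariance $\sigma^2I$ and $R_{X'}\le\sigma^2+R$. If $v=d/J(U)$, then
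$$\frac d{J(U+X')}\ge v\Big(1+\frac{\sigma^2}{v+R}\Big).$$
\end{proposition}
\pf See Section \ref{proofstep}. \e

When $\sigma=1$ and $J(U)$ is large, the new summand therefore multiplies the Fisher information by at most about $q$. An atom of mass $q$ is the natural obstruction to doing better, and we now construct a law with such an atom.

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. The function $\varphi(\alpha)/(\alpha\Phi(\alpha))$ decreases from $\infty$ to $0$ on $(0,\infty)$, so there is a unique $\alpha>0$ with
\begin{equation}\label{alpha}
\frac{\varphi(\alpha)}{\Phi(\alpha)}=R\alpha.
\end{equation}

\begin{definition}\label{law}
Let $Z$ have density $\varphi(x)/\Phi(\alpha)$ on $(-\alpha,\infty)$. Let $W$ equal $-\alpha$ with probability $q$ and have the law of $Z$ with probability $p$. Put
$$Y:=\sqrt{1+R}\;W,\qquad Y_s:=\sqrt{1-s^2}\;Y+sG\quad(0<s\le1).$$
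\end{definition}

\begin{proposition}\label{example}
Let $R\ge1$.
\begin{enumerate}[(i)]
\item $\E Y=0$, $\E Y^2=1$, $\frac23\sqrt{1+R}\le\E Y^3\le2\sqrt{1+R}$ and $\E Y^4\le6(1+R)$.
\item A vector $X$ with independent coordinates distributed as $Y_{s_1},\dots,Y_{s_d}$ is isotropic, has a smooth positive density, and satisfies $R^*_X\le R$.
\item $D(Y_s)\le q\ln(1/s)+3/5$. In particular $D(Y_s)\le1$ when $s^2=1/2$.
\end{enumerate}
\end{proposition}
\pf See Section \ref{proofexample}. \e

\section{Entropy Jump for Many Summands}

We pass from Fisher information to entropy by the integrated form of de Bruijn's identity.

\begin{theorem}[de Bruijn's identity, see \cite{Barron,CS}]\label{Bruijn}
If $X$ has a finite second moment and finite entropy, then for every $T>0$,
$$h(X+\sqrt T\,G)-h(X)=\frac12\int_0^TJ(X+\sqrt t\,G)\,dt.$$
\end{theorem}

We also use two standard facts: $J(X+\sqrt t\,G)\le d/t$, and $h(X+\sqrt T\,G)=\frac d2\ln(2\pi eT)+o(1)$ as $T\to\infty$.

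\begin{theorem}\label{upper}
Let $R>0$ and $n\ge2$. Let $X_1,\dots,X_n$ be independent centered random vectors in $\R^d$ with covariances $\sigma_i^2I$, $\sigma_i>0$. Suppose that $D(X_1)<\infty$, and that $\sigma_i\le1$ and $R_{X_i}\le\sigma_i^2+R$ for $i\ge2$. Then, with $m=\sigma_2^2+\dots+\sigma_n^2$,
$$D(X_1+\dots+X_n)\le q^m\Big[D(X_1)+\frac d2\ln\Big(1+\frac m{\sigma_1^2}\Big)\Big]+\frac d2\ln\Big(1+\frac{\sigma_1^2}m\Big)+\frac d4\min\Big\{1,\frac{3R+2}m\Big\}.$$
\end{theorem}

\pf Write $\Sigma=X_1+\dots+X_n$ and
$$V=\sigma_1^2+m,\qquad\Lambda=\frac1{\ln(1+1/R)},\qquad k=\frac m\Lambda,\qquad Q=q^m=e^{-k}.$$
The number $\Lambda$ is the logarithmic mean of $R$ and $R+1$, so $\Lambda\le R+\frac12$.

\emph{Step 1: iteration over the summands.} Fix $t>0$ and let $v_i=d/J(X_1+\dots+X_i+\sqrt t\,G)$. For $i\ge2$, Proposition \ref{step} gives $v_i\ge v_{i-1}(1+x)$ with $x=\sigma_i^2/(v_{i-1}+R)\le1/R$. Concavity of the logarithm gives $\Lambda\ln(1+x)\ge Rx$ on $[0,1/R]$. Hence
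$$(v_i+\Lambda\ln v_i)-(v_{i-1}+\Lambda\ln v_{i-1})\ge v_{i-1}x+Rx=\sigma_i^2.$$
Summing over $i$, we get $v_n\ge\psi(v_1)$, where $\psi(u)$ is defined by
$$\psi(u)+\Lambda\ln\psi(u)=u+\Lambda\ln u+m.$$
In terms of $y=\ln(\psi(u)/u)$, this equation reads
\begin{equation}\label{param}
u=\frac{\Lambda(k-y)}{e^y-1},
\end{equation}
which is a decreasing bijection from $y\in(0,k)$ onto $u\in(0,\infty)$. Set
$$F(u):=\frac1{\psi(u)}-\frac Qu=\frac{e^{-y}-e^{-k}}u=\frac{1-e^{-y}}\Lambda\cdot\frac{1-e^{-(k-y)}}{k-y}.$$
Both factors on the right are positive and increasing in $y$, so $F$ is decreasing in $u$. Since $v_1\ge t$, we obtain $1/v_n\le Q/v_1+F(t)$, that is,
\begin{equation}\label{Fisher}
J(\Sigma+\sqrt t\,G)\le Q\,J(X_1+\sqrt t\,G)+d\,F(t).
\end{equation}

\emph{Step 2: integration.} Let $y_T$ correspond to $u=T$ in \eqref{param}. Then $y_T\to0$ and $Ty_T\to m$ as $T\to\infty$. Changing variables by \eqref{param},
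\begin{align*}
\int_0^TF(t)\,dt&=\int_{y_T}^k(e^{-y}-e^{-k})\Big(\frac1{k-y}+\frac{e^y}{e^y-1}\Big)dy\\
&=\int_{y_T}^k\Big[Q\Big(\frac{e^{k-y}-1}{k-y}-1\Big)+\frac{1-Q}{e^y-1}\Big]dy\\
&=e^{-k}\sum_{j\ge2}\frac{k^j}{j\cdot j!}+(1-Q)\ln\frac{(1-Q)T}m+o(1).
\end{align*}
The entropy of $\Sigma$ is finite because $h(\Sigma)\ge h(X_1)$. By Theorem \ref{Bruijn} and \eqref{Fisher},
$$D(\Sigma)+\frac d2\ln\frac TV\le Q\Big[D(X_1)+\frac d2\ln\frac T{\sigma_1^2}\Big]+\frac d2\int_0^TF(t)\,dt+o(1).$$
The terms in $\ln T$ cancel, and letting $T\to\infty$ leaves
$$D(\Sigma)\le Q\Big[D(X_1)+\frac d2\ln\frac V{\sigma_1^2}\Big]+\frac d2(1-Q)\ln\frac{(1-Q)V}m+\frac d2\,e^{-k}\sum_{j\ge2}\frac{k^j}{j\cdot j!}.$$
The middle term is at most $\frac d2\ln(V/m)$. For $j\ge2$, the number $1/(j\cdot j!)$ is at most $1/(2\cdot j!)$ and at most $3/(2(j+1)!)$. So the last term is at most $\frac d4\min\{1,3/k\}$, and $3/k=3\Lambda/m\le(3R+2)/m$. \e

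\begin{remark}
When all $\sigma_i=1$ we have $m=n-1$, and the last two terms add up to at most $d\min\{1,(1+R)/(n-1)\}$. In view of \eqref{compare}, this proves \eqref{main}. No Poincar\'e inequality is needed for $X_1$, and no density is needed for $X_2,\dots,X_n$.
\end{remark}

The next theorem gives two lower bounds. The first comes from the atom of $Y$ and the second from its skewness.

\begin{theorem}\label{lower}
Let $R\ge1$, $n\ge2$, and let $X_1,\dots,X_n$ be independent real random variables, with $X_i$ distributed as $Y_{s_i}$.
\begin{enumerate}[(a)]
\item If $\bar s^{\,2}=\frac1n\sum_is_i^2$, then $\displaystyle D(S_n)\ge q^n\Big(\ln\frac1{\bar s}-\frac nR-\frac32\Big)$.
\item If $s_1^2\in\{\frac12,1\}$ and $s_i^2=\frac12$ for $i\ge2$, then $\displaystyle D(S_n)\ge\frac{cR}{n+R}$.
\end{enumerate}
\end{theorem}

\pf (a) Consider the event that all $n$ underlying copies of $Y$ sit at the atom. It has probability $\beta=q^n$. On this event $S_n$ is conditionally Gaussian with variance $\bar s^{\,2}$, and on the complement its conditional second moment is at most $1/(1-\beta)$. The entropy of a mixture is at most the average entropy of the components plus the entropy of the weights. Therefore
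$$h(S_n)\le\frac\beta2\ln(2\pi e\bar s^{\,2})+\frac{1-\beta}2\ln\frac{2\pi e}{1-\beta}+\beta\ln\frac1\beta+(1-\beta)\ln\frac1{1-\beta}.$$
The claim follows from $(1-\beta)\ln\frac1{1-\beta}\le\beta$ and $\ln\frac1\beta\le n/R$.

(b) Let $K\ge1$ be an absolute constant, to be fixed below. Put
$$r=\lceil K(1+R)/n\rceil,\qquad N=rn,\qquad\varepsilon=\sqrt{(1+R)/N}.$$
Since $K(1+R)\le N\le n+K(1+R)$,
\begin{equation}\label{eps}
\frac R{K(n+R)}\le\varepsilon^2\le\frac1K.
\end{equation}
Let $S'$ be the normalized sum of $r$ independent copies of $S_n$. By \eqref{EPI}, $D(S_n)\ge D(S')$. The variable $S'$ has the law of
$$\lambda\big(Y^{(1)}+\dots+Y^{(M)}\big)+\sqrt{1-M\lambda^2}\;G,\qquad\lambda=(2N)^{-1/2},$$
where the $Y^{(j)}$ are independent copies of $Y$ and $M\in\{r(n-1),rn\}$, so that $N/2\le M\le N$.

We have $|\E e^{i\lambda Y}-1|\le\lambda^2/2\le1/8$. Taylor's formula and Proposition \ref{example}(i) give, with absolute implied constants,
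$$\ln\E e^{i\lambda Y}=-\frac{\lambda^2}2-\frac{i\lambda^3\E Y^3}6+O\big((1+R)\lambda^4\big).$$
Consequently
$$\E e^{iS'}=\exp\Big(-\frac12-i\theta+O(\varepsilon^2)\Big),\qquad\theta=\frac{M\lambda^3\E Y^3}6\in\Big[\frac\varepsilon{60},\varepsilon\Big].$$
If $K$ is large enough, the upper bound in \eqref{eps} yields $|\E e^{iS'}-e^{-1/2}|\ge c\varepsilon$. The left side is at most the $L^1$ distance from the density of $S'$ to $\varphi$, which is at most $\sqrt{2D(S')}$ by Pinsker's inequality. The lower bound in \eqref{eps} finishes the proof. \e

Already for $n=2$, this limits how far the two-summand results of \cite{YY} can be improved.

\begin{corollary}
For no $R\ge1$ can the factor $2R/(1+2R)$, in Proposition \ref{YYprop} or in the entropy jump inequality given by \eqref{YYrate} with $n=2$, be replaced by a number smaller than $R/(1+R)$.
\end{corollary}

\pf For two independent copies of $Y_s$, Theorem \ref{lower}(a) and Proposition \ref{example}(iii) give $\liminf_{s\to0}D(S_2)/D(Y_s)\ge q$. This settles the entropy inequality. The Ornstein--Uhlenbeck semigroup maps the family $\{Y_s\}$ into itself. Hence, by de Bruijn's identity, a smaller factor in Proposition \ref{YYprop} would give the same factor for entropy on this family. \e

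\section{Worst Case of the Central Limit Theorem for Independent Sums}

Let $\Delta_n(d,R,D_0)$ be the supremum of $D(S_n)$ over all independent isotropic $X_1,\dots,X_n$ in $\R^d$ such that
\begin{enumerate}
\item $R^*_{X_i}\le R$ for every $i$;
\item $D(X_1)\le D_0$.
\end{enumerate}
Let $\Delta_n^{\mathrm{iid}}(d,R,D_0)$ be the same supremum over identically distributed summands.

\begin{theorem}\label{worst}
For all $n\ge2$, $d\ge1$, $R\ge1$ and $D_0\ge0$,
$$\Big|\Delta_n(d,R,D_0)-q^{n-1}\Big(D_0+\frac d2\ln n\Big)\Big|\le\frac{C\,dR}{n+R}\qquad\text{and}\qquad\Delta_n(d,R,D_0)\ge\frac{c\,dR}{n+R}.$$
In particular, $\Delta_n(d,R,D_0)$ is within absolute factors of $q^{n-1}(D_0+\frac d2\ln n)+dR/(n+R)$.
\end{theorem}

\pf The upper bound is \eqref{main}, because $\min\{1,(1+R)/(n-1)\}\le\min\{1,4R/n\}\le5R/(n+R)$.

For the lower bounds, let $X_i$ have $d$ independent coordinates distributed as $Y_{s_i}$. Condition 1 holds by Proposition \ref{example}(ii), and $D$ is additive over independent coordinates. The choice $s_1=1$ and $s_i^2=1/2$ for $i\ge2$ has $D(X_1)=0$, so Theorem \ref{lower}(b) gives the second inequality.

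Next put $\delta=D_0/d$, and define $s\in(0,1]$ by
\begin{equation}\label{choice}
q\ln(1/s)=\max\{\delta-1,0\}.
\end{equation}
Then $D(Y_s)\le\delta$: for $\delta\le1$ the variable $Y_s$ is Gaussian, and for $\delta>1$ we use Proposition \ref{example}(iii). Take $s_1=s$ and $s_i=s/\sqrt n$ for $i\ge2$, so that $\bar s^{\,2}\le2s^2/n$. By Theorem \ref{lower}(a) and the inequality $\frac p2\ln n\le n/R$,
$$\frac{D(S_n)}d\ge q^n\Big(\ln\frac1s+\frac12\ln n-\frac nR-2\Big)\ge q^{n-1}\Big(\delta+\frac12\ln n-3-\frac{2n}R\Big).$$
Since $R\ge1$, we have $q^{n-1}\le2q^n\le2e^{-n/(2R)}$. Therefore
\begin{equation}\label{absorb}
q^{n-1}\Big(3+\frac{2n}R\Big)\le\frac{CR}{n+R},
\end{equation}
which completes the proof of the first inequality. The last assertion follows by combining the two. \e

Identically distributed summands satisfy the stable entropy condition. So for $d=1$ the lower bound in the next theorem holds under all the hypotheses of \cite[Theorem 4.1]{YY}.

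\begin{theorem}\label{worstiid}
For all $n\ge2$, $d\ge1$, $R\ge1$ and $D_0\ge1$, the quantity $\Delta_n^{\mathrm{iid}}(d,R,D_0)$ is within absolute factors of
$$q^{n-1}D_0+\min\{D_0,d\}\,\frac R{n+R}.$$
\end{theorem}

\pf \emph{Lower bound.} Let $d'=\min\{\lfloor D_0\rfloor,d\}\ge\frac12\min\{D_0,d\}$ and $\delta=D_0/d'\ge1$. Let each summand have independent coordinates, of which $d'$ are distributed as $Y_s$ and the rest are standard Gaussian. Both $s^2=1/2$ and the value of $s$ in \eqref{choice} give $D(X_1)\le D_0$. For these two choices, Theorem \ref{lower} and \eqref{absorb} give respectively
$$\Delta_n^{\mathrm{iid}}\ge\frac{c\,d'R}{n+R},\qquad\Delta_n^{\mathrm{iid}}\ge q^{n-1}D_0-\frac{C\,d'R}{n+R}.$$
A suitable convex combination of these is the required bound.

\emph{Upper bound.} If $D_0<d$, use Maitre's theorem \eqref{JBM} with $R_{X_1}\le1+R$. This case does not occur for $d=1$, and it is the only place where we rely on \cite{Maitre}.

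Let $D_0\ge d$. If $n\le4R$, then $D(S_n)\le D_0\le e^4q^{n-1}D_0$ by \eqref{EPI}. If $n>4R$, put $\ell=\lceil R\rceil\le2R$ and apply Theorem \ref{upper} with $X_1+\dots+X_\ell$ as the first summand. It has covariance $\ell I$, and its relative entropy is at most $D_0$ by \eqref{EPI}. Here $m=n-\ell\ge n/2$, so
$$D(S_n)\le q^mD_0+\frac d2\,q^m\ln\frac n\ell+\frac{C\,dR}n.$$
Finally, $q^m\le(1+1/R)^Rq^{n-1}\le e\,q^{n-1}$, and $q^m\ln(n/\ell)\le e^{-n/(4R)}\,n/R\le CR/n$. \e

\begin{remark}
Theorems \ref{worst} and \ref{worstiid} remain true if condition 1 is replaced by $R_{X_i}\le1+R$. The upper bounds use only this inequality, and the examples satisfy it by \eqref{compare}.
\end{remark}

To guarantee $D(S_n)\le\varepsilon d$, the bound \eqref{JBM} needs a number of summands that is linear in $D_0/d$. The true number is logarithmic.

\begin{corollary}
Fix $R\ge1$ and $\varepsilon>0$. As $D_0/d\to\infty$, the least $n\ge2$ with $\Delta_n(d,R,D_0)\le\varepsilon d$ is
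$$\frac{\ln(D_0/d)}{\ln(1+1/R)}+O_{R,\varepsilon}(1).$$
\end{corollary}

\pf By Theorem \ref{worst}, $|\Delta_n/d-q^{n-1}D_0/d|\le\eta_n$ for a sequence $\eta_n\to0$ that depends only on $R$. Hence $q^{n-1}D_0/d\le\varepsilon+\sup_j\eta_j$ is necessary, while $q^{n-1}D_0/d\le\varepsilon/2$ is sufficient once $n$ is large. \e

We also return to the unequal variances allowed in \cite{YY}.

\begin{corollary}\label{unequal}
Let $X_1,X_2,\dots$ be independent centered real random variables with positive finite variances, $R^*_{X_i}\le R$ for all $i$, and $D(X_1)<\infty$. If $V_n:=\V(X_1+\dots+X_n)\to\infty$, then
$$\limsup_{n\to\infty}V_n\,D(X_1+\dots+X_n)\le6R.$$
\end{corollary}

\pf By Lemma \ref{variance} below, the variables $X_i/\sqrt{5R}$ have variance at most $1$. Their restricted Poincar\'e constants are at most $1/5$. By \eqref{compare}, Theorem \ref{upper} applies to them with $1/5$ in place of $R$ and $m=(V_n-V_1)/(5R)$. The first term of the bound is exponentially small in $V_n$, and the other two add up to at most $6/(5m)$. \e

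Suppose that $D(X_1)<\infty$. By Pinsker's inequality, Corollary \ref{unequal} shows that the stable entropy condition can be dropped from \cite[Theorem 4.1]{YY}. It also shows that the two equivalent statements in \cite[Corollary 4.2]{YY} always hold.

\section{Proof of Propositions \ref{step} and \ref{example}}

\subsection{Preparation}

The first lemma is the construction of Stein kernels in \cite{CFP}. We include the argument because we need the bound in each direction separately.

\begin{lemma}[\cite{CFP}]\label{kernel}
Let $X$ be centered, with covariance $\sigma^2I$ and $R_X<\infty$. There is a matrix-valued function $\tau$ such that, for every $\theta\in\R^d$ and every test function $g$,
$$\E[\langle\theta,X\rangle g(X)]=\E\langle\tau(X)\theta,\nabla g(X)\rangle,\qquad\E\tau(X)=\sigma^2I,\qquad\E|\tau(X)\theta|^2\le\sigma^2R_X|\theta|^2.$$
\end{lemma}

\pf By the Poincar\'e inequality, $\nabla g\mapsto\E[\langle\theta,X\rangle g(X)]$ is a well-defined linear functional of norm at most $\sigma|\theta|\sqrt{R_X}$ on the gradients of test functions in $L^2$ of the law of $X$. It has a unique Riesz representative in the closure of this subspace. The representative is linear in $\theta$, and we call it $\tau\theta$. Taking $g$ linear gives $\E\tau(X)=\sigma^2I$. \e

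The second lemma is the main property of the law in Definition \ref{law}. Its right side does not involve the derivative of $g$ at the atom.

\begin{lemma}\label{second}
For every polynomial $w$ we have $\E[Ww(W)]=p\,\E w'(Z)$. For every test function $g$,
\begin{equation}\label{twoterm}
\V g(W)\le p\Big[\big(\E g'(Z)\big)^2+\frac12\V g'(Z)\Big].
\end{equation}
\end{lemma}

\pf We may assume that $\E g(W)=0$. For $x\ge-\alpha$ define
$$\eta(x)=\frac1{\varphi(x)}\int_x^\infty g(u)\varphi(u)\,du.$$
Then $\eta$ is bounded and $C^2$, its first two derivatives grow at most polynomially, and
\begin{equation}\label{ode}
g=x\eta-\eta'=-\frac{(\eta\varphi)'}\varphi,\qquad g'=\eta-\frac{(\eta'\varphi)'}\varphi.
\end{equation}
By \eqref{alpha}, $p\varphi(\alpha)/\Phi(\alpha)=q\alpha$. Hence
\begin{equation}\label{Neumann}
0=\E g(W)=q\big[g(-\alpha)+\alpha\eta(-\alpha)\big]=-q\,\eta'(-\alpha).
\end{equation}
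Let $w$ be a polynomial or a test function. Integrating by parts with the first identity in \eqref{ode}, we find that the boundary term cancels the contribution of the atom:
\begin{equation}\label{cov}
\E[g(W)w(W)]=q\big[g(-\alpha)+\alpha\eta(-\alpha)\big]w(-\alpha)+p\,\E[\eta(Z)w'(Z)]=p\,\E[\eta(Z)w'(Z)].
\end{equation}
Since $\E Z=\varphi(\alpha)/\Phi(\alpha)=R\alpha$, we have $\E W=0$. So we may take $g(x)=x$, for which $\eta=1$. This gives the first assertion.

For general $g$, integrate by parts with the second identity in \eqref{ode}. There is no boundary term, by \eqref{Neumann}, so
$$\E g'(Z)=\E\eta(Z),\qquad\E[\eta(Z)g'(Z)]=\E\eta(Z)^2+\E\eta'(Z)^2.$$
A standard Gaussian conditioned on an interval has Poincar\'e constant at most $1$, by the Brascamp--Lieb inequality \cite{BL}. Therefore
$$\gamma:=\Cov\big(\eta(Z),g'(Z)\big)=\V\eta(Z)+\E\eta'(Z)^2\ge2\V\eta(Z).$$
By the Cauchy--Schwarz inequality $\gamma^2\le\V\eta(Z)\,\V g'(Z)\le\frac\gamma2\V g'(Z)$, so $\gamma\le\frac12\V g'(Z)$. Finally, \eqref{cov} with $w=g$ reads $\V g(W)=p[(\E g'(Z))^2+\gamma]$. \e

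The last lemma was used in Corollary \ref{unequal}.

\begin{lemma}\label{variance}
A real random variable $X$ with finite variance $\sigma^2$ and $R_X^*\le R$ satisfies $\sigma^2\le5R$.
\end{lemma}

\pf Assume that $\E X=0$. By \eqref{compare}, $R_X<\infty$, so all moments of $X$ are finite \cite{BU} and \eqref{restricted} extends to polynomials by truncation. Applying it to $x^2$ and then to $x^3$ gives
$$\E X^4-\sigma^4\le4R\sigma^2,\qquad\V(X^3-3\sigma^2X)\le9R\,(\E X^4-\sigma^4)\le36R^2\sigma^2.$$
Hence $3\sigma^4-\E X^4=-\Cov(X,X^3-3\sigma^2X)\le6R\sigma^2$. Adding the first inequality gives $2\sigma^4\le10R\sigma^2$. \e

\subsection{Proof of Proposition \ref{step}}\label{proofstep}

Let $\tau=\tau(X')$ be the kernel of Lemma \ref{kernel}. For a real number $a$, put
$$\xi=aX'-(I-a\tau)\rho_U(U).$$
Let $\chi\in C_c^\infty(\R^d)$, and let $H$ be its Hessian at $U+X'$, which is a symmetric matrix. Lemma \ref{kernel}, applied conditionally on $U$, and integration by parts, applied conditionally on $X'$, give
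$$\E\langle X',\nabla\chi(U+X')\rangle=\E\tr(\tau H),\qquad-\E\langle(I-a\tau)\rho_U(U),\nabla\chi(U+X')\rangle=\E\tr\big((I-a\tau)H\big).$$
The density $f$ of $U+X'$ is smooth and positive, with finite Fisher information. The two identities yield
\begin{equation}\label{score}
\E\langle\xi,\nabla\chi(U+X')\rangle=\E\tr H=-\E\langle\nabla\ln f(U+X'),\nabla\chi(U+X')\rangle.
\end{equation}
Multiplying by cutoff functions extends the equality of the outer terms to every bounded smooth $\chi$ with $\nabla\chi\in L^2(f)$. Take $\chi=M\arctan(M^{-1}\ln f)$ and let $M\to\infty$. Then $\nabla\chi\to\nabla\ln f$ in $L^2(f)$ by dominated convergence. So \eqref{score} and the Cauchy--Schwarz inequality give
$$J(U+X')\le\E|\xi|^2.$$

The vector $\rho_U(U)$ is centered and independent of $X'$, so the cross term in $\E|\xi|^2$ vanishes. For each fixed $\theta$, Lemma \ref{kernel} gives
$$\E|(I-a\tau)\theta|^2\le\big[1-2a\sigma^2+a^2\sigma^2(\sigma^2+R)\big]|\theta|^2.$$
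Since $\E|X'|^2=d\sigma^2$ and $J(U)=d/v$, it follows that
$$J(U+X')\le\frac dv\big[1-2a\sigma^2+a^2\sigma^2(\sigma^2+R+v)\big].$$
For $a=1/(\sigma^2+R+v)$ the bracket equals $(R+v)/(\sigma^2+R+v)$, which is the claim. \e

\subsection{Proof of Proposition \ref{example}}\label{proofexample}

Since $\Phi(\alpha)\ge1/2$, the density of $Z$ is at most $2\varphi$.

(i) Lemma \ref{second} gives $\E W=0$, $\E W^2=p$, $\E W^3=2p\,\E Z$ and $\E W^4=3p\,\E Z^2\le6p$. It remains to check that $\frac13\le\E Z\le1$. We have $\E Z=\varphi(\alpha)/\Phi(\alpha)\le2\varphi(0)<1$. If $\alpha\ge1/2$, then $\E Z=R\alpha\ge1/2$. If $\alpha<1/2$, then $\E Z\ge\varphi(1/2)>1/3$.

(ii) Only the bound on $R^*_X$ needs proof. Let $g$ be a test function with $\E g'(W)=0$, and put $b=\E g'(Z)$. Then $g'(-\alpha)=-pb/q$, so
$$\E g'(W)^2=p\V g'(Z)+pb^2+\frac{p^2b^2}q=\frac pq\big[b^2+q\V g'(Z)\big].$$
As $q\ge1/2$, \eqref{twoterm} gives $\V g(W)\le q\,\E g'(W)^2$. Hence $R^*_Y=(1+R)R^*_W\le R$.

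Next let $\E g'(Y_s)=0$, and set $\bar g(y)=\E g(\sqrt{1-s^2}\,y+sG)$. This is a test function with $\E\bar g'(Y)=0$. The Gaussian Poincar\'e inequality, applied conditionally on $Y$, and Jensen's inequality give
$$\V g(Y_s)\le s^2\,\E g'(Y_s)^2+R\,\E\bar g'(Y)^2\le\big[s^2+(1-s^2)R\big]\E g'(Y_s)^2.$$
Thus $R^*_{Y_s}\le R$, and $R_{Y_s}\le1+R\le2R$ by \eqref{compare}.

Finally, let $g$ be a test function on $\R^d$ with $\E\nabla g(X)=0$. Write its Hoeffding decomposition as $g=\sum_{A\subseteq\{1,\dots,d\}}g_A$. Here $g_A$ is a test function of the coordinates in $A$ and has mean zero in each of them separately. For fixed $i$, the functions $\partial_ig_A$ with $A\ni i$ are orthogonal, since two such sets differ in a coordinate other than $i$. Hence
$$\V g(X)=\sum_{A\ne\emptyset}\E g_A^2,\qquad\E|\nabla g(X)|^2=\sum_{A\ne\emptyset}\ \sum_{i\in A}\E(\partial_ig_A)^2.$$
If $A=\{i\}$, then $\E\partial_ig_A=\E\partial_ig=0$, so $\E g_A^2\le R\,\E(\partial_ig_A)^2$. If $|A|\ge2$, the ordinary Poincar\'e inequality in the coordinate $i$ gives $\E g_A^2\le2R\,\E(\partial_ig_A)^2$ for each $i\in A$. Averaging over $i\in A$ gives $\E g_A^2\le R\sum_{i\in A}\E(\partial_ig_A)^2$. Summing over $A$ proves that $R_X^*\le R$.

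(iii) The law of $Y_s$ is a mixture of two components. The one of weight $q$ is Gaussian with variance $s^2$. The density of the other is at most twice that of $\mathcal N\big(0,(1-s^2)(1+R)+s^2\big)$, hence at most $2/\sqrt{2\pi}$. By concavity of entropy,
$$h(Y_s)\ge\frac q2\ln(2\pi es^2)+p\ln\frac{\sqrt{2\pi}}2.$$
So $D(Y_s)\le q\ln(1/s)+p(\frac12+\ln2)$. The last term is less than $3/5$ because $p\le1/2$. \e

\end{document}
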